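# Average-Case Analysis of the Double Description Method for Data-Dependent Insertion Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the Double Description Method and its dual, the Beneath-Beyond Algorithm, when the insertion order is chosen after all data have been seen. The input consists of $m$ independent points from a rotation-symmetric distribution in fixed dimension $n\ge3$.

For every such distribution, the worst order that inserts only extremal points creates on average at most $(\ln m)^{O(n)}$ times as many facets as a sample of size $m/\ln m$ has extremal points. For the beta distributions, which include the uniform distributions on the ball and the sphere, all these orders are therefore output-sensitive up to a polylogarithmic factor. We deduce that a version of Quickhull which inserts the globally furthest point beyond a selected facet takes expected time $m(\ln m)^{O(n)}$. This holds for every rotation-symmetric distribution and every selection rule, not counting the time spent by the rule itself.

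The logarithmic factor and the restriction to extremal points are both necessary. On the sphere, the worst order loses a factor between $(\ln m)^{\lceil n/2\rceil-1-o(1)}$ and $O((\ln m)^{\lceil n/2\rceil})$. If other points may be inserted, then for some distribution $m^{2-2/n-o(1)}$ facets can be created although the expected output size is bounded.

## 1. Introduction

### 1.1. *The Problem*

The Double Description Method finds the vertices of
$$X=\{x\in\mathbb R^n\mid a_1^Tx\le1,\dots,a_m^Tx\le1\}$$
by adding one restriction at a time. Dually, the Beneath-Beyond Algorithm finds the facets of $\operatorname{Conv}(a_1,\dots,a_m)$ by adding one point at a time. Both pay for every intermediate vertex or facet. For points in general position there can be $\Theta(m^{\lceil n/2\rceil})$ of these, and their number depends on the insertion order. Avis, Bremner and Seidel [2] and Bremner [9] showed that intermediate results can far exceed the output, even if no restriction is redundant.

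Random orders are well understood through the work of Clarkson and Shor [11]. Borgwardt [6] analyzed the incoming order for rotation-symmetric random data. His paper closes with the problem of orders that exploit the data, such as the deep cuts of Quickhull [4], which aim to insert the extremal points early. Such rules destroy the independence on which his integral formulas rest.

For planar Quickhull, average-case results are known [19]. In higher dimensions, the facets created by an order belong to a placing triangulation (see Joswig [17]), so bounds on triangulations are relevant. Brass [8] constructed sets in general position in $\mathbb R^3$ whose triangulations all have size $O(m^{5/3})$. Erickson [15] showed that even a slightly perturbed cubical grid can have a regular triangulation of size $\Omega(m^{4/3})$. We know of no published average-case bound, for $n\geq 3$, that compares all orders of the extremal points with the size of the output.

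### 1.2. *The Task of This Paper*

We bound the expectation of the **maximum over all orders**, so the dependencies created by a particular rule need no analysis. The stochastic model is that of [6].

**Rotation-Symmetry Model (RSM).** The points $a_1,\dots,a_m$ are independent and share a rotation-invariant distribution on $\mathbb R^n\setminus\{0\}$.

The points are almost surely in general position, which we assume throughout. Write $\Omega_n$ for the unit ball and $\omega_n$ for the unit sphere. The *beta distribution* with parameter $k>-1$ has density proportional to $(1-\|a\|^2)^k$ on $\Omega_n$. By $k=-1$ we mean the uniform distribution on $\omega_n$. This is the family evaluated in [6].

A *run* inserts at least $n+1$ of the points in some order. Its *working facets* are the distinct facets of all its full-dimensional intermediate hulls. The vertices created by the Double Description Method correspond to working facets with the origin on their inner side.

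A point is *extremal* if it is a vertex of $\operatorname{Conv}(a_1,\dots,a_m)$. Every irredundant restriction comes from an extremal point. We use four quantities:

- $W$ is the largest number of working facets of any run.
- $W^*$ is the same maximum over runs that insert only extremal points.
- $F(l)$ is the expected number of facets of $\operatorname{Conv}(a_1,\dots,a_l)$.
- $H(l)$ is its expected number of vertices, so $H(l)\le\min\{l,\,nF(l)\}$.

The dimension $n\ge3$ is fixed and $m$ is sufficiently large. The letter $c$ denotes positive constants that may change from line to line. Unless stated otherwise, all constants depend only on $n$. Unlike [6], we do not track that dependence.

### 1.3. *The Main Results*

**Theorem 1.** *For every RSM distribution, with $l=\lceil m/\ln m\rceil$,*
$$E(W^*)\le c\,(\ln m)^{\lceil 3n/2\rceil}H(l). \tag{1}$$
*For every beta distribution, $k\ge-1$,*
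$$E(W^*)\le c\,(\ln m)^{\lceil 3n/2\rceil}F(m). \tag{2}$$

The incoming order passes through stage $l$, so it creates at least $H(l)/n$ facets on average. Thus no order of the extremal points is worse than the incoming order by more than a polylogarithmic factor. In the ball, all these orders create only $m^{(n-1)/(n+1)}(\ln m)^{O(n)}$ facets. For irregular distributions $H$ can oscillate [14], and we do not claim (2) for them.

The next theorem concerns the Deep-Cut Algorithm of Section 2. It repeatedly selects a facet and inserts the input point furthest beyond it.

**Theorem 2.** *For every RSM distribution and every selection rule, the expected effort of the Deep-Cut Algorithm, apart from the effort of the rule itself, is at most*
$$c\left[m\ln m+(\ln m)^{\lceil 3n/2\rceil+4}H(\lceil m/\ln m\rceil)\right].$$
*This is always $m(\ln m)^{O(n)}$. For each fixed beta distribution with $k>-1$ it is $O(m\ln m)$, with a constant depending also on $k$.*

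For comparison, the bound in [6] has order $m^{1+(n-1)/(n+1+2k)}$. Near-linear time was already attainable with a random order [11]. The point of Theorem 2 is that the selection may depend arbitrarily on the data.

On the sphere every point is extremal and $F(m)=\Theta(m)$. The next result shows that the power of the logarithm in Theorem 1 must grow linearly with $n$.

**Theorem 3.** *For the uniform distribution on $\omega_n$,*
$$c\,m\left(\frac{\ln m}{\ln\ln m}\right)^{\lceil n/2\rceil-1}\le E(W^*)=E(W)\le c'\,m(\ln m)^{\lceil n/2\rceil}.$$
*The upper bound on $E(W)$ also holds for every beta distribution, with a constant depending also on $k$.*

Finally, Theorem 1 fails badly if points that are not extremal may be inserted.

**Theorem 4.** *For every RSM distribution, $E(W)\le c\,m^2(\ln m)^{\lceil n/2\rceil}$. There is an RSM distribution, not depending on $m$, for which*
$$F(m)=O(1)\qquad\text{and}\qquad E(W)\ge c\,(m/\ln m)^{2-2/n}.$$

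So 2 is the smallest exponent of $m$ that is valid, up to logarithms, for all dimensions, RSM distributions and orders. Both lower bounds also hold for the vertices created by the Double Description Method.

**Remark 1.** The Quickhull of [4] looks for the furthest point only among those stored with the selected facet, and may therefore insert points that are not extremal. Theorems 3 and 4 bound its working facets. Theorem 2 does not apply to it.

## 2. The Algorithm

We count arithmetical operations, comparisons and square roots. Put $\hat a=a/\|a\|$. A *query* for $\theta\in\omega_n$ returns an input point maximizing $\theta^Ta$. By general position, every such point is extremal.

**Initialization.** Build the search tree described below. Find $n+1$ affinely independent extremal points by repeatedly querying two opposite directions orthogonal to the affine hull of the points found so far. Form their simplex.

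**Typical Step.**

1. Query the outer normal of each new facet and store the answer. Call the facet *open* if the answer lies beyond it.
2. If no facet is open, stop. Otherwise let the selection rule choose an open facet.
3. Insert its stored point. Find the visible facets by a graph search from the chosen facet, delete them, and join the point to the horizon. Link the new facets by sorting their ridges.

Step 3 costs $O(\ln m)$ per deleted or created facet. Selection by a queue, by a stack or by greatest distance also costs $O(\ln m)$ per facet.

**Details of a Query.** We use a standard branch-and-bound search (compare [20]). Subdivide $[-1,1]^n$ into dyadic cubes to depth $\lceil\log_2m\rceil$, and keep the cubes that contain some $\hat a_i$. Each cube $Q$ stores a longest point $a_Q$ with direction in $Q$. Each leaf lists all its points. This takes $O(m\ln m)$ operations.

A cube $Q$ of diameter $\delta$ receives the key
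$$\|a_Q\|\max\{0,\,1-d^2/2\},\qquad d=\max\{0,\,\|\hat a_Q-\theta\|-\delta\}. \tag{3}$$
Since $\theta^Ta=\|a\|(1-\|\hat a-\theta\|^2/2)$, the key bounds $\theta^Ta$ for every point with direction in $Q$. A point $a$ receives the key $\theta^Ta$.

Start a priority queue with the root. Repeatedly remove the item with the largest key. Replace a cube by its children, or by its points if it is a leaf. The first point removed answers the query.

## 3. Deterministic Complexity Considerations

### 3.1. *From an Order to a Convex Function*

Let $P$ be a finite ordered set in general position. Call $\sigma\subset P$, with $1\le\#\sigma\le n$, *exposed* if some affine function vanishes on $\sigma$ and is negative at all other points that precede the last element of $\sigma$.

The vertex set of a working facet is exposed. An exposed set stays exposed when points outside it are deleted from $P$. Its nonempty subsets are exposed too, as a small perturbation of the affine function shows.

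The next lemma is the familiar regularity of placing triangulations [12], in the form we need. A *piece* of a convex function $\varphi$ is a set $\{\varphi=g\}$ with nonempty interior, where $g\le\varphi$ is affine. Different pieces have disjoint interiors.

**Lemma 1.** *If $\#P\ge n+1$, there are a convex function $\varphi:\mathbb R^n\to\mathbb R$ and a family $\mathcal T(P)$ of $n$-simplices with vertices in $P$ such that:*

(a) *each simplex is a piece of $\varphi$;*

(b) *each exposed set lies in the vertex set of one of the simplices;*

(c) *for $Q\subset P$, at most $c(\#Q)^{\lceil n/2\rceil}$ simplices have all their vertices in $Q$.*

*Proof.* Lift the $i$th point to height $M^i$, with $M$ large. No $n+2$ lifted points lie on a hyperplane, because that would make $M$ a root of one of finitely many nonzero polynomials. So the lower facets of the lifted hull project to simplices $T$. These form $\mathcal T(P)$.

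Let $g_T$ be the affine function whose graph contains the facet over $T$. Then (a) holds for
$$\varphi(y)=\max_Tg_T(y)+\operatorname{dist}(y,\operatorname{Conv}P). \tag{4}$$

Suppose that $f$ exposes $\sigma$, whose last element has position $j$. Interpolate the heights on $\sigma$ by an affine function $g$ with coefficients $O(M^j)$, where the constant may depend on $P$. For large $M$, the function $g+M^{j+1/2}f$ equals the heights on $\sigma$ and lies below all other heights. Thus $\sigma$ spans a lower face, which proves (b).

The simplices in (c) give lower facets of the lifted set $Q$. By the Upper Bound Theorem [18], a polytope with $v$ vertices in $\mathbb R^{n+1}$ has $O(v^{\lceil n/2\rceil})$ facets. $\square$

### 3.2. *Covering the Deep Simplices*

Put $\psi(x)=1-\|x\|$. For $x$ in the interior of $\Omega_n$, let
$$B(x)=\{u\mid x\pm u\in\Omega_n\}.$$
This set contains a radial segment of half-length $\psi(x)$ and an orthogonal $(n-1)$-ball of radius $\sqrt{\psi(x)}$. Hence $\operatorname{vol}B(x)\ge c\,\psi(x)^{(n+1)/2}$. For a suitable constant $c_0$ we therefore have
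$$\operatorname{vol}B(x)\ge\varepsilon\psi(x)\quad\text{whenever}\quad\psi(x)\ge\eta:=c_0\,\varepsilon^{2/(n-1)}. \tag{5}$$
We always take $\varepsilon\le1/2$ so small that $\eta\le1/2$.

Call an $n$-simplex $T$ with centroid $x$ *deep* if
$$\psi(x)\ge\eta\qquad\text{and}\qquad T\subset(1+\psi(x))\,\Omega_n.$$

**Lemma 2.** *Let $\varphi:\mathbb R^n\to\mathbb R$ be convex, and consider deep simplices lying in distinct pieces of $\varphi$. There are $O(\varepsilon^{-1}\ln(1/\varepsilon))$ simplices, called containers, with the following properties.*

(a) *Each container $C$ contains a point $y$ with $\psi(y)\ge\eta$ and $\operatorname{vol}C\le c\,\varepsilon\psi(y)$.*

(b) *All but $O(\varepsilon^{-1}\ln(1/\varepsilon))$ of the deep simplices lie in a container.*

The proof adapts the packing of Macbeath regions [16], [3], [1] to the epigraph of $\varphi$. We project the regions to $\mathbb R^n$ and pack them with respect to the measure $dy/\psi(y)$.

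*Proof.* **Step 1: a chain of sets at each point.** Redefine $\varphi$ as $+\infty$ outside $\Omega_n$. For interior $x$ and $t\ge0$, put
$$S(x,t)=\{u\mid\varphi(x+u)+\varphi(x-u)\le2\varphi(x)+2t\}.$$
These compact convex sets are symmetric about 0. They increase with $t$ and equal $B(x)$ for large $t$. Their volume is right-continuous in $t$ by compactness. It is left-continuous because $S(x,\tau t)\supset\tau S(x,t)$ for $0<\tau<1$.

Together with the sets $\tau S(x,0)$, $0<\tau<1$, they form a nested family, the *chain at $x$*. Its volumes take every value in $(0,\operatorname{vol}B(x)]$. For $\psi(x)\ge\eta$, use (5) to choose a member $S(x)$ of volume $\varepsilon\psi(x)$.

**Step 2: neighbouring chains are comparable.** Let $S$ belong to the chain at $x$, and let $z=x+v/2$ with $v\in S$. Since $\psi$ is concave and nonnegative at $x\pm v$,
$$\tfrac12\psi(x)\le\psi(z)\le\tfrac32\psi(x). \tag{6}$$
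We claim that the chain at $z$ has a member $S'$ with
$$\tfrac12S\subset S'\subset\tfrac32S. \tag{7}$$

First let $S=S(x,t)$. Put $s=\varphi(x)+t$ and $d=\varphi(x+v)-s$. Then $\varphi(x-v)\le s-d$, and $t':=s+d/2-\varphi(z)\ge0$. Apply convexity to the identities
$$z\pm\tfrac12u=\tfrac12(x+v)+\tfrac12(x\pm u),\qquad x\pm\tfrac23u=\tfrac13(x-v)+\tfrac23(z\pm u).$$
For $u\in S$, the first gives $\varphi(z+u/2)+\varphi(z-u/2)\le2s+d$. For $u\in S(z,t')$, the second gives $\varphi(x+2u/3)+\varphi(x-2u/3)\le2s$. This is (7) with $S'=S(z,t')$.

If $t=0$, then $\varphi$ is affine on $[x-v,x+v]$, so $t'=0$. Scaling then gives (7) for the members $\tau S(x,0)$.

**Step 3: overlapping cores are comparable.** If $U\subset V$ are convex bodies symmetric about 0, then
$$V\subset2^n\,\frac{\operatorname{vol}V}{\operatorname{vol}U}\,U. \tag{8}$$
Indeed, if $v\in V$ has $U$-norm $\lambda$, then $V$ contains at least $\lambda$ translates of $U/2$ with disjoint interiors, centred on $[-v/2,v/2]$.

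Call $x+S(x)/2$ the *core* of $x$. Suppose the cores of $x$ and $y$ meet at $z$. By (7), the chain at $z$ has members comparable to $S(x)$ and to $S(y)$. These two members are nested, and by (6) their volumes differ by a bounded factor. So (8) yields
$$S(x)\subset L\,S(y) \tag{9}$$
with a constant $L\ge1$.

**Step 4: packing.** By (6), every core lies in $\{\psi\ge\eta/2\}$ and has $dy/\psi$-measure at least $c\varepsilon$. The whole region has measure $O(\ln(1/\varepsilon))$. A maximal family of disjoint cores therefore has $O(\varepsilon^{-1}\ln(1/\varepsilon))$ members.

For each of their centres $y$, enclose $y+(2n+1)L\,S(y)$ in a simplex whose volume is larger by at most a constant factor. These simplices are the containers, and (a) holds.

Now let $T$ be one of the deep simplices, with centroid $x$, lying in the piece $R$. Then
$$S(x,0)=\{u\mid x\pm u\in R\cap\Omega_n\}.$$
If $\operatorname{vol}S(x,0)>\varepsilon\psi(x)$, the core of $x$ lies in $R$. Since pieces have disjoint interiors, this happens for only $O(\varepsilon^{-1}\ln(1/\varepsilon))$ simplices.

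Otherwise $S(x,0)\subset S(x)$. For $p\in T$, both points $x\pm(p-x)/n$ belong to $T$. As $T$ is deep, both points $x\pm(p-x)/(2n)$ belong to $T\cap\Omega_n$. Hence $T\subset x+2nS(x)$.

By maximality, the core of $x$ meets a selected core, with centre $y$ say. By (9), $x\in y+LS(y)$, and so $T\subset y+(2n+1)LS(y)$. This proves (b). $\square$

## 4. The Distribution of the Points

### 4.1. *Regular Samples*

The containers depend on the data and on the order. We therefore need point counts that hold for all possible containers at once.

We use the relative deviation inequalities of Vapnik and Chervonenkis [7, Theorem 5.1] in the following form. For a class of bounded VC-dimension, with probability at least $1-m^{-n-2}$, every member $R$ satisfies
$$\tfrac12m\Pr(R)-c_1\ln m\ \le\ \#\{i\mid a_i\in R\}\ \le\ 2m\Pr(R)+c_1\ln m. \tag{10}$$
Here $c_1$ depends only on $n$ and the VC-dimension.

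All sets to which we apply (10) are semialgebraic, with description complexity bounded in terms of $n$. They therefore belong to one such class. Call the sample *regular* if (10) holds for this class. Since $W\le m^n$, the other samples contribute $o(1)$ to $E(W)$ and $E(W^*)$.

Counting faces through small sets that contain their vertices is the idea of [3] and of the collectors in [13]. For VC-arguments on random polytopes, see [21].

**Lemma 3.** *Let $a$ be uniform on $r\omega_n$.*

(a) *If a convex set $C$ contains a point $y$ with $\|y\|<r$, then*
$$\Pr(a\in C)\le\frac{c\operatorname{vol}C}{r^{n-1}(r-\|y\|)}.$$

(b) *If $\|y\|\le r$, the direction of $a-y$ has density at most $2^{n-1}$ relative to the uniform distribution.*

*Proof.* The segments from $y$ to $C\cap r\omega_n$ lie in $C$. Every tangent hyperplane of $r\omega_n$ has distance at least $r-\|y\|$ from $y$. So these segments fill a volume of at least $(r-\|y\|)\operatorname{area}(C\cap r\omega_n)/n$, which gives (a).

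For (b), let $\beta$ be the angle between $a-y$ and $a$. The density is $\|a-y\|^{n-1}/(r^{n-1}\cos\beta)$. The distance $\|a-y\|$ is at most the chord length $2r\cos\beta$. $\square$

### 4.2. *The Outer Points*

Fix an arbitrary RSM distribution. The marginal tail $\Pr(\theta^Ta>h)$ does not depend on $\theta\in\omega_n$. It is continuous in $h\ge0$ and falls from $1/2$ to 0. Fix a large constant $A>2c_1$, and rescale the space so that
$$m\Pr(\theta^Ta>1)=A\ln m. \tag{11}$$

Call a point *outer* if $\|a\|>1$. Put
$$N=m\Pr(\|a\|>1),\qquad\varepsilon=(\ln m)/N.$$
Then $1/m\le\varepsilon\le1/(2A)$, so $\varepsilon$ is admissible in Section 3.2 if $A$ is large. Define $\eta$ by (5).

The *reach* of an outer point is
$$\alpha(a)=\sqrt{\min\{1,\max\{\eta,\|a\|-1\}\}}.$$
An outer point $a$ is *near* $\theta\in\omega_n$ if $\|\hat a-\theta\|\le3(n+1)\,\alpha(a)$.

**Lemma 4.** *We have $N\le c\,H(l)\ln m$ for $l=\lceil m/\ln m\rceil$. In a regular sample:*

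(a) *$\max_i\theta^Ta_i>1$ for all $\theta\in\omega_n$, so every extremal point is outer;*

(b) *there are $O(N)$ outer points;*

(c) *for every $\theta$, only $O(\ln m)$ points are near $\theta$.*

*Proof.* An outer point $a_1$ is a vertex of $\operatorname{Conv}(a_1,\dots,a_l)$ if $\hat a_1^Ta_i\le1$ for $2\le i\le l$. By (11),
$$H(l)\ge l\,\frac Nm\left(1-\frac{A\ln m}m\right)^{l-1}\ge\frac{cN}{\ln m}.$$

Statements (a) and (b) follow from (10) and (11).

Given $\|a\|=r>1$, the probability of $\theta^Ta>1$ is at least $c\min\{1,r-1\}^{(n-1)/2}$. The probability of being near $\theta$ is at most $c\,\alpha(a)^{n-1}$. So the expected number of points near $\theta$ is at most
$$c\left(N\eta^{(n-1)/2}+A\ln m\right)=O(\ln m).$$
Now (10) gives (c). $\square$

## 5. Expected Number of Working Facets

### 5.1. *Orders of the Extremal Points*

*Proof of Theorem 1.* Take a regular sample and a run that inserts only extremal points. By Lemma 4(a), we can extend the run to an ordering of all outer points. Let $e_s$ be the number of exposed sets with $s$ elements in this ordering. Then $e_1=O(N)$, and the run has at most $e_n$ working facets.

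Let $\sigma$ be exposed, with $s\ge2$ elements, and let $a$ be a longest one. Call $\sigma$ *narrow* if $a$ is near $\hat p$ for some $p\in\sigma\setminus\{a\}$, and *wide* otherwise.

**Narrow sets.** The set $\sigma\setminus\{a\}$ is exposed. Given this set, Lemma 4(c) leaves $O(\ln m)$ possibilities for $a$. Hence there are $O(e_{s-1}\ln m)$ narrow sets.

**Wide sets.** Any other element $p$ of a wide set satisfies
$$\|p-a\|\ge\|\hat p-\hat a\|>3(n+1)\alpha(a).$$
In particular $\alpha(a)<1/2$, so $\|a\|\le1+\alpha(a)^2$. Choose $h=2^j\eta$, with an integer $j\ge0$, such that $\alpha(a)^2\le h<2\alpha(a)^2$. Only $O(\ln m)$ values of $h$ occur.

Let $P_h$ be the ordered set of outer points with norm at most $1+h$. Then $\sigma$ is exposed in $P_h$. If $\#P_h\le n$, this value of $h$ contributes $O(1)$ sets. Otherwise $\sigma$ lies in the vertex set $\{p_0,\dots,p_n\}$ of some $T\in\mathcal T(P_h)$. The centroid $x$ of $T$ satisfies
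$$\|x\|^2=\frac{\sum_i\|p_i\|^2}{n+1}-\frac{\sum_{i<j}\|p_i-p_j\|^2}{(n+1)^2}\le(1+h)^2-9\alpha(a)^2\le(1-h)^2.$$
Thus $\psi(x)\ge h\ge\eta$, and $T$ is deep.

Apply Lemma 2 to the deep members of $\mathcal T(P_h)$. There are $O(\varepsilon^{-1}\ln m)=O(N)$ containers and $O(N)$ exceptions. By Lemmas 2(a) and 3(a), every container $C$ satisfies
$$m\Pr(C\setminus\Omega_n)\le cN\varepsilon=c\ln m.$$
By (10) it holds $O(\ln m)$ outer points. By Lemma 1(c) it therefore holds $O((\ln m)^{\lceil n/2\rceil})$ simplices. Summing over containers and over $h$, we find $O(N(\ln m)^{\lceil n/2\rceil+1})$ wide sets.

**Summation.** We have shown
$$e_s\le c\,e_{s-1}\ln m+cN(\ln m)^{\lceil n/2\rceil+1}\qquad(2\le s\le n).$$
Hence every regular sample satisfies
$$W^*\le cN(\ln m)^{\lceil3n/2\rceil-1}\le c\,(\ln m)^{\lceil3n/2\rceil}H(l), \tag{12}$$
which proves (1).

For the beta distributions, including the sphere, $F$ is increasing [5]. So $H(l)\le nF(m)$, and (2) follows. $\square$

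### 5.2. *Upper Bounds for Arbitrary Orders*

In this subsection we drop the scaling (11), put $\varepsilon=(\ln m)/m$, and assume a regular sample. We may assume that the run inserts all points.

*Proof of the upper bounds in Theorem 3.* For every convex $C$ containing a point $y$ with $\psi(y)>0$,
$$\Pr(C)\le c(n,k)\operatorname{vol}(C)/\psi(y). \tag{13}$$
For $k=-1$ this is Lemma 3(a). For $k\ge0$ the density is bounded. For $-1<k<0$ the density is at most $c(n,k)\psi^k$. At relative position $s$ on a segment from $y$ to the boundary of $C\cap\Omega_n$, concavity gives $\psi\ge(1-s)\psi(y)$. Polar integration about $y$ then gives (13), since $\int_0^1(1-s)^k\,ds<\infty$.

It suffices to count the simplices of $\mathcal T(P)$, where $P$ is the whole ordered sample. By Lemma 2, (13), (10) and Lemma 1(c), only $O(m(\ln m)^{\lceil n/2\rceil})$ of them are deep.

Any other simplex has a centroid $x$ with $\psi(x)<\eta$. Over its vertices $p$, the nonnegative numbers $1-\hat x^Tp$ have mean less than $\eta$. So $\|p-\hat x\|^2\le2(n+1)\eta$ for each vertex. All these simplices therefore lie in $O(1/\varepsilon)$ fixed balls of radius $O(\sqrt\eta)$ centred on $\omega_n$.

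By rotation symmetry each ball has probability $O(\varepsilon)$, so it holds $O(\ln m)$ points. Lemma 1(c) completes the count. $\square$

*Proof of the upper bound in Theorem 4.* Charge each working facet to a shortest vertex $a$. Its vertex set is exposed in the set $P_a$ of input points with norm at least $\|a\|$. If $\#P_a\le n$, at most one facet is charged to $a$. Otherwise it suffices to show that $O(m(\ln m)^{\lceil n/2\rceil})$ simplices of $\mathcal T(P_a)$ have the vertex $a$.

By (4), the function $u\mapsto\varphi(a+u)-\varphi(a)$ agrees near 0 with a positively homogeneous convex function. The cones generated by $T-a$, for the simplices $T$ at $a$, are pieces of this function.

Put $u(p)=(p-a)/(2\|p-a\|)$. In each cone take the simplex spanned by 0 and the points $u(p)$, where $p$ runs through the other vertices of $T$. These simplices lie in $\frac12\Omega_n$, so they are deep. Lemma 2 gives $O(m)$ containers and $O(m)$ exceptions.

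A container $C$ that holds one of the simplices contains 0 and has volume $O(\varepsilon)$. Apply Lemma 3(b), and then Lemma 3(a) with $r=1/2$ and $y=0$. This shows that the set
$$\{p\ne a\mid\|p\|\ge\|a\|,\ u(p)\in C\}$$
has probability $O(\varepsilon)$. It holds $O(\ln m)$ points by (10), and Lemma 1(c) gives the required bound. $\square$

### 5.3. *A Bad Order on the Sphere*

We divide part of the ball into thin prisms. At one end of each prism we find a small cluster resembling a flat cyclic polytope. Many points at the other end then form facets with many faces of this cluster.

For an integer $r$, put $t_j=j/(4r)$ and $w_j=(t_j,\dots,t_j^{n-2})$, $1\le j\le r$. Consider the system
$$\xi(w_j)\le t_j^{n-1}\qquad(1\le j\le r) \tag{14}$$
in the $n-1$ coefficients of an affine function $\xi$ on $\mathbb R^{n-2}$.

**Lemma 5.** *There is a constant $D\ge n$ such that the following holds for large $r$. Perturb the coefficients and right-hand sides of (14) by $O(r^{-D})$. Then for at least $c\,r^{\lceil n/2\rceil-1}$ sets $\sigma$ of $n-1$ indices, the perturbed system has a solution with bounded coefficients that is tight exactly on $\sigma$.*

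*Proof.* Let $\sigma$ consist of $\lfloor(n-1)/2\rfloor=\lceil n/2\rceil-1$ of the pairs $\{2i,2i+1\}$, together with the index 1 if $n$ is even. Define $\xi$ by
$$t^{n-1}-\xi(t,\dots,t^{n-2})=\prod_{j\in\sigma}(t-t_j).$$
Its coefficients are bounded. It is tight on $\sigma$ and has slack at least $(4r)^{1-n}$ elsewhere.

The tight equations form a Vandermonde system whose inverse has norm at most $r^{D_0}$, for a constant $D_0\ge0$. Take $D=D_0+n$. The perturbation then changes the solution and all slacks by $O(r^{-n})$. $\square$

*Proof of the lower bound in Theorem 3.* We may use a Poisson sample of mean size $m/2$. Indeed, $W$ does not decrease when points are added, and Poisson samples with more than $m$ points contribute $o(1)$ to its expectation. Put
$$\delta=m^{-1/(n+3/2)},\qquad M=m\delta^n=\delta^{-3/2}.$$

**Blocks.** Write points as $(y,z)\in\mathbb R\times\mathbb R^{n-1}$. Let $\rho$ run through $[0.1,0.2]$ in steps of $7\delta^2$. Let $u$ run through a maximal $40\delta$-separated set of unit vectors in $\mathbb R^{n-1}$. The *block* $(\rho,u)$ consists of the points of $\omega_n$ with
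$$z=(\rho+\delta^2h)u+\delta w,\qquad w\perp u,\quad\|w\|\le1,\quad1\le h\le2.$$
There are $\Theta(\delta^{-n})$ blocks. We process them one after another, by increasing $\rho$.

In a block, $\|z\|\le\rho+7\delta^2$. For another direction $u'$ at distance $d\ge40\delta$ from $u$,
$$u'^Tz\le\rho+2\delta^2-\rho d^2/2+\delta d\le\rho.$$
So, in the coordinates of the current block, all points of earlier blocks have $h\le0$ and $\|w\|\le1/\delta$. The same holds for the origin.

As the last coordinate use $s=\frac12\bigl(1-y/\sqrt{1-\rho^2}\bigr)$, which lies in $[-0.02,1.02]$ on $\Omega_n$. The block has a *top* sheet, where $s=O(\delta^2)$, and a *bottom* sheet, where $s=1+O(\delta^2)$. In the coordinates $(w,h)$, the sheets carry independent Poisson processes of intensity $\Theta(M)$.

**Clusters.** A *cluster at level $h_0$* consists of $r$ top points, the $j$th of which satisfies
$$\|w-w_j\|\le r^{-D},\qquad|M(h-h_0)+t_j^{n-1}|\le r^{-D}.$$
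These $r$ regions are disjoint, and each has mean $\Theta(r^{-D(n-1)})$. Take $r=\lfloor c\ln m/\ln\ln m\rfloor$ with $c$ small. Then a given level has a cluster with probability at least $M^{-1/2}$.

Levels in $[5/4,7/4]$ spaced $1/M$ apart use disjoint regions. Hence the block has a cluster with probability $1-o(1)$. If it does, insert one cluster and then all bottom points by increasing $h$. Otherwise skip the block.

**Facets.** Call a bottom point $b$ *isolated* if all earlier bottom points of its block have $h\le h_b-K/M$, where $K$ is a large constant. A block has $\Theta(M)$ isolated points in expectation. For such a point consider the affine functions
$$f=M(h-h_0)+\xi(w)-\beta s,\qquad\beta=\frac{M(h_b-h_0)+\xi(w_b)}{s_b}.$$
They all vanish at $b$.

Since $M\delta^2=\delta^{1/2}=o(r^{-D})$, the conditions $f\le0$ at the cluster points are a perturbation of (14) as in Lemma 5. Take one of its solutions $\xi$, tight on $\sigma$.

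At an earlier bottom point of the block, $f\le-K+O(1)<0$. At the origin and at the points of earlier blocks,
$$f/M=h-(1-s)h_0-s\,h_b+O(\delta^{1/2})<0,$$
because $h\le0$ and $(1-s)h_0+s\,h_b\ge0.98$.

So $b$ and the cluster points in $\sigma$ span a working facet with the origin on its inner side. The expected number of these facets is at least
$$c\,\delta^{-n}M\,r^{\lceil n/2\rceil-1}=c\,m\,r^{\lceil n/2\rceil-1}.\qquad\square$$

### 5.4. *A Bad Order with Redundant Restrictions*

*Proof of the lower bound in Theorem 4.* Let $\|a_i\|=\exp(\exp(1/U_i))$, with $U_i$ uniform on $(0,1)$. That very heavy tails give hulls of bounded expected size goes back to Carnal [10]. Put
$$u_0=\frac1{(n+3)\ln m},\qquad\mu=mu_0.$$
With probability $1-O(m^{-n})$, at least $\mu/2$ of the $U_i$ are at most $u_0$, and any two $U_i$ differ by at least $m^{-n-2}$. In that case
$$U_i\le u_0\ \text{ and }\ U_i<U_j\quad\Longrightarrow\quad\|a_i\|\ge e^{m/2}\|a_j\|\ge m\|a_j\|. \tag{15}$$

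**The output is bounded.** Let $J$ be the least number such that the directions of the $J$ longest points have a hull containing $\frac12\Omega_n$, with $J=m+1$ if there is none. It suffices for the directions to hit each of a fixed finite family of spherical caps. So $\Pr(J>j)$ decays exponentially in $j$.

On the event above, if $J\le\mu/2$, then (15) shows that only these $J$ points can be extremal. Hence $F(m)\le E(J^n)+O(1)=O(1)$.

**The order.** Let $e$ be the last unit vector, and define two sets of input points:

- $\mathcal O$ contains those with $U_i\le u_0/2$ and direction within $45^\circ$ of $e$.
- $\mathcal I$ contains those with $u_0/2<U_i\le u_0$ and direction within $10^\circ$ of $-e$.

With probability $1-o(1)$ we have $\#\mathcal I\ge c\mu$. Insert $\mathcal O$, and then $\mathcal I$ by increasing norm.

For $v_n>0$ let $\pi(v)=(v_1,\dots,v_{n-1})/v_n$. The points $\pi(\mathcal O)$ have intensity $\Theta(\mu)$ in $\Omega_{n-1}$. Put $\tau=\mu^{-2/n}$. Choose $\Theta(\mu^{(n-2)/n})$ unit vectors $u$, separated by a large multiple of $\sqrt\tau$, so that the caps
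$$\{x\in(1+\tau)\Omega_{n-1}\mid u^Tx\ge1-2\tau\} \tag{16}$$
are disjoint.

Call $u$ *occupied* if $u^T\pi(p)\ge1-\tau$ for some $p\in\mathcal O$. This smaller cap of $\Omega_{n-1}$ has volume $\Theta(1/\mu)$. So each $u$ is occupied with probability at least $c$.

Consider the insertion of $a\in\mathcal I$, and assume (15). For $p\in\mathcal O$ we have $\pi(p-a)=\pi(p)+O(1/m)$, and $1/m=o(\tau)$. For earlier $p\in\mathcal I$ we have $\|\pi(p-a)\|\le1/2$. All these differences $p-a$ have positive last coordinate. Thus $a$ becomes a vertex, and its vertex figure is the hull of the points $\pi(p-a)$.

That hull has a vertex in the cap (16) of each occupied $u$. So $a$ creates at least $1/(n-1)$ times as many facets as there are occupied vectors. Summing over $\mathcal I$ gives
$$E(W)\ge c\,\mu\cdot\mu^{(n-2)/n}.$$

Finally, with probability $1-o(1)$ the cone generated by $\mathcal O$ contains all directions within $20^\circ$ of $e$. The origin is then interior to the hull from the first point of $\mathcal I$ onwards. So the facets counted also correspond to vertices of the Double Description Method. $\square$

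## 6. The Expected Complexity of the Algorithm

*Proof of Theorem 2.* The algorithm inserts only extremal points and makes one query per working facet, besides $O(1)$ initial queries. A query never costs more than $O(m\ln^2m)$. So samples that are not regular contribute $o(1)$ to the expected effort.

Take a regular sample and use the scaling (11), which does not affect the search. Until a query ends, its queue holds an optimal point or a cube containing the direction of one. By Lemma 4(a), every removed cube $Q$ therefore has a key greater than 1. By (3), $a_Q$ is outer and
$$d^2<2\left(1-1/\|a_Q\|\right)\le2\alpha(a_Q)^2.$$
Hence $\|\hat a_Q-\theta\|\le\delta+\sqrt2\,\alpha(a_Q)$.

It follows that $Q$ is within distance $2\delta$ of $\theta$, or $a_Q$ is near $\theta$. Each level of the tree has $O(1)$ cubes of the first kind and, by Lemma 4(c), $O(\ln m)$ of the second. So $O(\ln^2m)$ cubes are removed.

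By (10), each leaf lists $O(\ln m)$ points. A query thus makes $O(\ln^3m)$ queue operations and costs $O(\ln^4m)$. The total effort is
$$O(m\ln m+W^*\ln^4m),$$
and (12) gives the stated bound.

For fixed $k>-1$ we have $F(l)=O(l^{(n-1)/(n+1+2k)})$ by [6, Section 5]. The facets not counted there occur only if the origin is outside the hull, which has exponentially small probability. The exponent is less than 1, so the term $m\ln m$ dominates. $\square$

## 7. Conclusions

Borgwardt [6] suggested that incremental algorithms could profit from inserting the extremal points first. Under rotation symmetry and in fixed dimension, this precaution alone protects against a bad order. Once it is taken, every order stays within a polylogarithmic factor of the incoming one. For the beta family it also stays within such a factor of the output size. Without the precaution, nearly quadratic work is possible for an output of bounded expected size.

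Several questions remain open. Theorem 3 leaves a gap of $(\ln m)^{1+o(1)}$, and Theorem 4 leaves the exponent between $2-2/n$ and 2. We do not know whether (2) holds for every RSM distribution. Nor have we bounded the effort of redistributing the stored points in the Quickhull of [4].
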